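\documentclass{article}
\usepackage{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\def\Rset{\mathbb R}
\def\Prob{\mathbb P}
\def\Q{\mathbb Q}
\def\E{\mathbb E}
\def\V{\mathbb V}
\def\cB{\mathcal B}
\def\cC{\mathcal C}
\def\cP{\mathcal P}
\def\cS{\mathcal S}
\def\tM{\widetilde{\mathcal M}}
\def\tD{\widetilde\Delta}
\def\X{\mathbf X}
\def\x{\mathbf x}
\def\br{\mathbf r}
\def\bc{\mathbf c}
\def\bd{\mathbf d}
\def\bD{\mathbf D}
\def\oY{\overline Y}
\newcommand\ind[1]{\mathbf 1_{#1}}
\providecommand{\keywords}[1]{\noindent\textbf{\textit{Keywords: }}#1}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Consistency for Regression\\ on Data-Dependent Coverings}
\author{Claude}
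\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Margot, Baudry, Guilloux and Wintenberger showed that averaging the responses over the cells generated by a \emph{suitable} family of overlapping rules gives a consistent regression estimator, even when the cells do not shrink. We give a short proof of their theorem. Because the response is bounded, \emph{significant} and \emph{insignificant} rules alike have an empirical variance that exceeds the noise level by a vanishing amount at most. One deterministic inequality, obtained by comparing each cell with the rules that contain it, then handles both kinds. The proof uses no between-group variance, no estimate of conditional expectations and no covering number. It also shows that one of the original assumptions can be removed.
\end{abstract}

\keywords{Nonparametric regression, Data-dependent covering, Consistency, Double counting, Symmetrization.}

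\section{Introduction}

Let $\Q$ be the law of a pair $(\X,Y)\in\Rset^d\times\Rset$ that follows the model
\[
Y=g^*(\X)+Z,
\]
with $g^*$ measurable and $Z$ a centered noise of variance $\sigma^2$. Two assumptions are in force throughout:
\begin{itemize}
\item[(H1)] $\X$ and $Z$ are independent;
\item[(H2)] for some $L>0$, the law $\Q$ is carried by $\cS=\Rset^d\times[-L,L]$.
\end{itemize}
In particular $g^*(\X)=\E[Y\mid\X]$ lies in $[-L,L]$ almost surely.

The data $\bD_n=((\X_i,Y_i))_{i\le n}$ are $n$ independent draws from $\Q$, with empirical measure $\Q_n$. We write $\Q[f]$ and $\Q_n[f]$ for integrals, and identify a set $A\subseteq\Rset^d$ with $A\times\Rset$. The empirical mean of the responses with $\X_i\in A$ is denoted by $\oY_A$, and their mean squared deviation from $\oY_A$ by $\V_n(Y\mid\X\in A)$. We put $\oY_A=0$ when $\Q_n(A)=0$, and $\oY=\oY_{\Rset^d}$. An estimator $g_n$ is \emph{weakly consistent} if
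\[
\ell(g^*,g_n):=\int(g_n-g^*)^2\,d\Q=o_\Prob(1).
\]

The purpose of this note is to give a short proof of the consistency theorem of \citet{Margot21} for estimators built from overlapping rules.

\subsection{Estimators based on quasi-coverings}

\begin{definition}
Let $\cC$ be a finite collection of non-empty Borel subsets of $\Rset^d$, called \emph{rules}, with union $\bc$. Grouping the points of $\bc$ that belong to exactly the same rules gives a partition $\cP(\cC)$ of $\bc$ into \emph{cells}. The largest and the smallest number of rules containing a point of $\bc$ are denoted by $M(\cC)$ and $m(\cC)$. The \emph{redundancy ratio} is
\[
\rho(\cC):=M(\cC)/m(\cC),\qquad\text{with }\rho(\emptyset):=0.
\]
\end{definition}

Every rule is thus the disjoint union of the cells it contains. An algorithm selects rules $\cC_n=\cC_n(\bD_n)$ whose union $\bc_n$ covers most of the data. The estimator attached to such a \emph{quasi-covering} is
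\begin{equation}\label{eq:gn}
g_n:=\sum_{A\in\cP(\cC_n)}\oY_A\,\ind A .
\end{equation}
It vanishes outside $\bc_n$ and on the cells that contain no observation. As usual, the algorithm is understood to be measurable: its rules can be numbered so that each set $\{(\bd,\x):\x\text{ lies in the $j$th rule of }\cC_n(\bd)\}$ is Borel.

\subsection{Earlier work and idea of the proof}

The classical consistency theorems for data-dependent partitions, such as those of \citet{LugosiNobel96}, \citet{Nobel96} and \citet[Theorem~13.1]{Gyorfi02}, combine a bound on the complexity of the partitions with the requirement that the cells shrink. \citet{Margot21} replace shrinkage with conditions on the empirical variances of the rules.

Their proof, the only one we know of, separates an approximation error from an estimation error. For the first, they establish a uniform rate for empirical conditional expectations, in the spirit of \citet{Grunewalder18}, and build an auxiliary partition. Significant rules are handled by bounding a between-group variance from below in terms of a within-group variance, and insignificant rules by a separate computation. The estimation error is controlled through covering and packing numbers.

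Two observations remove most of these steps. First, empirical means differ by at most $2L$, so the inequality that defines a significant rule implies an inequality of the type that defines an insignificant one. A single argument therefore serves for both. Second, the prediction on a cell can be compared directly with the empirical mean of any rule containing that cell. Only unnormalized integrals appear in this comparison, so no conditional expectation has to be estimated, and cells without observations need no special care.

The other ingredients are borrowed. The double counting that produces the ratio $M/m$ is adapted from the treatment of insignificant rules in \citet{Margot21}. Controlling a sum of deviations over cells through the partitioning number is the idea of \citet{LugosiNobel96}; we reprove the version needed here. The only empirical process result that we quote is that a bounded Donsker class remains Donsker when multiplied by a bounded function. The original proof relies on this fact too.

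Section~\ref{sec:main} recalls the assumptions and states Theorem~\ref{th:main}. Section~\ref{sec:proof} proves it, using two standard deviation bounds whose proofs are given in the appendix.

\section{Consistency for suitable quasi-coverings}\label{sec:main}

The definitions in this section, and the labels of the assumptions, are taken from \citet{Margot21}.

\subsection{Suitable sequences}

\begin{definition}
Let $\alpha\in[0,1/2)$. The sequence $(\cC_n)$ is \emph{$\alpha$-suitable} when the following four conditions hold.
\begin{itemize}
\item[\rm(H3)] Set coverage: $\Q_n(\br)>n^{-\alpha}$ for every $\br\in\cC_n$.
\item[\rm(H4)] Collection coverage: $\Q_n(\bc_n^c)=o_\Prob(1)$.
\item[\rm(H5)] Significance: there are a consistent estimator $\sigma_n^2$ of $\sigma^2$ and sequences $\beta_n=o_\Prob(1)$, $\varepsilon_n=o_\Prob(1)$ such that every $\br\in\cC_n$ satisfies at least one of
\begin{align}
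\sqrt{(\V_n(Y\mid\X\in\br)-\sigma_n^2)_+}&\le\beta_n\,|\oY_\br-\oY|,\label{eq:sig}\\
\sqrt{(\V_n(Y\mid\X\in\br)-\sigma_n^2)_+}&\le\varepsilon_n,\label{eq:insig}
\end{align}
where $x_+=\max(x,0)$. The rules satisfying \eqref{eq:sig} are called \emph{significant} and form $\cC_n^s$. The others are called \emph{insignificant} and form $\cC_n^i$.
\item[\rm(H6)] Redundancy:
\[
\rho(\cC_n^s)\,(\beta_n^2\vee n^{\alpha-1/2})=o_\Prob(1),\qquad
\rho(\cC_n^i)\,(\varepsilon_n^2\vee n^{\alpha-1/2})=o_\Prob(1).
\]
\end{itemize}
\end{definition}

\subsection{Partitioning number}

\begin{definition}
Let $\Pi$ be a family whose elements are finite collections of pairwise disjoint subsets of $\Rset^d$. Put $\tM(\Pi):=\sup_{\cP\in\Pi}\#\cP$. The \emph{trace} of $\cP\in\Pi$ on points $\x_1,\dots,\x_n$ is the collection of the non-empty sets $A\cap\{\x_1,\dots,\x_n\}$, $A\in\cP$. The \emph{partitioning number} $\tD_n(\Pi)$ is the maximum over $(\x_1,\dots,\x_n)\in(\Rset^d)^n$ of the number of distinct traces.

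The family $\Pi$ is a \emph{refinement} of another such family $\Pi_0$ if for each $\cP_0\in\Pi_0$ there is $\cP\in\Pi$ such that every set of $\cP_0$ is a union of sets of $\cP$.
\end{definition}

\subsection{Main result}

\begin{theorem}\label{th:main}
Assume {\rm(H1)} and {\rm(H2)}. Let $\alpha\in[0,1/2)$ and let $(\cC_n)$ be $\alpha$-suitable, with $|\sigma_n^2-\sigma^2|=O_\Prob(n^{\alpha-1/2})$. Suppose also that:
\begin{itemize}
\item[\rm(H8)] $\tM(\Pi_n)=o(n)$ and $\log\tD_n(\Pi_n)=o(n)$, for some refinement $\Pi_n$ of $\{\cP(\cC_n(\bd)):\bd\in\cS^n\}$;
\item[\rm(H9)] the rules of all the collections $\cC_n(\bd)$, $n\ge1$, $\bd\in\cS^n$, belong to one class of sets $\cB$ whose indicators form a $\Q$-Donsker class.
\end{itemize}
Then the estimator \eqref{eq:gn} satisfies $\ell(g^*,g_n)=o_\Prob(1)$.
\end{theorem}

\begin{remark}
Theorem~2.1 of \citet{Margot21} is this statement with the additional assumption (H7), namely $\Q(\bc_n^c)=O_\Prob(n^{\alpha-1/2})$. We shall not need (H7).
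\end{remark}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

Dividing $Y$, $g^*$, $\varepsilon_n$ by $L$ and $\sigma^2$, $\sigma_n^2$ by $L^2$ preserves the assumptions, so we take $L=1$. Then $g^*$ and all the means $\oY_A$ have values in $[-1,1]$, and $\sigma^2\le\V(Y)\le1$.

\subsection{Empirical deviations}

For a Borel set $A\subseteq\Rset^d$, let
\[
\delta_n(A):=\sum_{k=0}^2\bigl|(\Q_n-\Q)[Y^k\ind A(\X)]\bigr| .
\]
Sampling error enters the proof through two quantities, both zero if $\cC_n=\emptyset$:
\[
U_n:=\max_{\br\in\cC_n}\delta_n(\br),\qquad
T_n:=\sum_{A\in\cP(\cC_n)}\delta_n(A).
\]

\begin{proposition}\label{prop:dev}
Under {\rm(H9)}, $U_n=O_\Prob(n^{-1/2})$. Under {\rm(H8)}, $T_n=o_\Prob(1)$.
\end{proposition}

The proof, which does not involve suitability, is in the appendix.

\subsection{From the rules to the cells}

The next inequality is deterministic: it holds for every sample in $\cS^n$ for which (H3) holds.

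\begin{proposition}\label{prop:key}
Let $\cC\subseteq\cC_n$ have union $\bc$, and let $\eta\ge0$ be such that $\V_n(Y\mid\X\in\br)\le\sigma^2+\eta$ for all $\br\in\cC$. Then
\[
\int_\bc(g_n-g^*)^2\,d\Q\le\rho(\cC)\,(\eta+2n^\alpha U_n)+4T_n .
\]
\end{proposition}

\begin{proof}
We may assume $\cC\ne\emptyset$. For a Borel set $A$ and $a\in[-1,1]$, put
\begin{equation}\label{eq:R}
R(A,a):=\Q\bigl[((Y-a)^2-\sigma^2)\ind A(\X)\bigr]=\int_A(a-g^*)^2\,d\Q\ge0,
\end{equation}
where the equality comes from (H1). Let $R_n(A,a):=\Q_n[((Y-a)^2-\sigma^2)\ind A(\X)]$. The coefficients of the polynomial $y\mapsto(y-a)^2-\sigma^2$ lie in $[-2,2]$, so
\begin{equation}\label{eq:close}
|R(A,a)-R_n(A,a)|\le2\delta_n(A).
\end{equation}

For a rule $\br\in\cC$ we have $R_n(\br,\oY_\br)=\Q_n(\br)(\V_n(Y\mid\X\in\br)-\sigma^2)$. By \eqref{eq:close} and (H3),
\begin{equation}\label{eq:rule}
R(\br,\oY_\br)\le\eta\,\Q_n(\br)+2\delta_n(\br)\le(\eta+2n^\alpha U_n)\,\Q_n(\br).
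\end{equation}
For a cell $A\in\cP(\cC_n)$, the mean $\oY_A$ minimizes $R_n(A,\cdot)$; this is also true when $\Q_n(A)=0$, as $R_n(A,\cdot)$ is then zero. Using \eqref{eq:close} twice, we get for every rule $\br$
\begin{equation}\label{eq:cell}
R(A,\oY_A)\le R(A,\oY_\br)+4\delta_n(A).
\end{equation}

A cell $A\subseteq\bc$ lies in at least $m(\cC)$ rules of $\cC$. Average \eqref{eq:cell} over the rules of $\cC$ containing $A$, and sum over the cells $A\subseteq\bc$. Since $R$ is non-negative and additive in its first argument,
\begin{align*}
\int_\bc(g_n-g^*)^2\,d\Q=\sum_{A\subseteq\bc}R(A,\oY_A)
&\le\frac1{m(\cC)}\sum_{\br\in\cC}\sum_{A\subseteq\br}R(A,\oY_\br)+4T_n\\
&=\frac1{m(\cC)}\sum_{\br\in\cC}R(\br,\oY_\br)+4T_n .
\end{align*}
The claim follows from \eqref{eq:rule} and $\sum_{\br\in\cC}\Q_n(\br)\le M(\cC)$.
\end{proof}

\subsection{Excess risk}

As $|\oY_\br-\oY|\le2$, inequality \eqref{eq:sig} shows that Proposition~\ref{prop:key} applies to $\cC_n^s$ with $\eta=4\beta_n^2+(\sigma_n^2-\sigma^2)_+$. By \eqref{eq:insig}, it applies to $\cC_n^i$ with $\eta=\varepsilon_n^2+(\sigma_n^2-\sigma^2)_+$. These two collections cover $\bc_n$. Outside $\bc_n$ we have $g_n=0$, so this region contributes to $\ell(g^*,g_n)$ at most
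\[
\Q(\bc_n^c)=\Q_n(\bc_n^c)+\sum_{A\in\cP(\cC_n)}(\Q_n-\Q)(A)\le\Q_n(\bc_n^c)+T_n .
\]
Adding the three bounds gives, with $\tau_n:=(\sigma_n^2-\sigma^2)_++2n^\alpha U_n$,
\begin{equation}\label{eq:final}
\ell(g^*,g_n)\le\rho(\cC_n^s)(4\beta_n^2+\tau_n)+\rho(\cC_n^i)(\varepsilon_n^2+\tau_n)+\Q_n(\bc_n^c)+9T_n .
\end{equation}
Proposition~\ref{prop:dev} and the assumption on $\sigma_n^2$ give $\tau_n=O_\Prob(n^{\alpha-1/2})$. Hence the first two terms are $o_\Prob(1)$ by (H6). The third is $o_\Prob(1)$ by (H4), and the fourth by Proposition~\ref{prop:dev}. Theorem~\ref{th:main} is proved.\qed

\begin{remark}\label{rem:bounded}
The triangle inequality gives $\delta_n(\br)\le\sum_{A\subseteq\br}\delta_n(A)$, and hence $\sum_{\br\in\cC}\delta_n(\br)\le M(\cC)T_n$. Using this in place of the second inequality of \eqref{eq:rule} yields \eqref{eq:final} with $\tau_n=(\sigma_n^2-\sigma^2)_++2T_n$. So when $\rho(\cC_n^s)$ and $\rho(\cC_n^i)$ are $O_\Prob(1)$, the theorem holds for any consistent $\sigma_n^2$, without (H9), and with (H3) weakened to $\Q_n(\br)>0$.
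\end{remark}

\section{Conclusion and perspectives}

The consistency of quasi-covering estimators reduces to the finite-sample bound \eqref{eq:final}. The distinction between significant and insignificant rules, which matters when a fitted model is interpreted, only affects the value of $\eta$ in Proposition~\ref{prop:key}.

The proof also shows where the assumptions can be relaxed. Independence of the noise is used only through $\E[Z\mid\X]=0$ and $\E[Z^2\mid\X]=\sigma^2$. Only overestimation of $\sigma^2$ is penalized in \eqref{eq:final}. \citet{Margot21} ask for a rule-based estimator of $\sigma^2$ that converges at the rate $n^{\alpha-1/2}$. We do not construct one, but Remark~\ref{rem:bounded} shows that no rate is needed when the redundancy ratios stay bounded.

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:dev}}

\begin{proof}[Bound on $U_n$]
If $\mathcal F$ is a uniformly bounded $\Q$-Donsker class and $h$ is a bounded measurable function, then $\{hf:f\in\mathcal F\}$ is $\Q$-Donsker (\citealp[Example~2.10.10]{VdVW96}; see also \citealp[Example~19.20]{VdV98}). By (H9), the class $\{y^k\ind B:B\in\cB\}$ of functions on $\cS$ is therefore $\Q$-Donsker for $k=0,1,2$. Its empirical process converges in law to a tight limit for the supremum norm, so the supremum of $\sqrt n\,|(\Q_n-\Q)[f]|$ over the class is bounded in outer probability. The sum of these three suprema dominates $\sqrt n\,U_n$.
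\end{proof}

For $T_n$ we use the ghost sample of \citet{VC71}. As in \citet{SZ20}, the algorithm is run on all the swapped samples, which avoids uncountable suprema. The last step is the usual proof of the finite-class inequality found in \citet{Massart00}.

\begin{proof}[Bound on $T_n$]
Let $N_n:=3^{\tM(\Pi_n)}\tD_n(\Pi_n)$, so that $\log N_n=o(n)$ by (H8). Fix $k\in\{0,1,2\}$. For a sample $\bd\in\cS^n$, let $s_\bd$ be the function equal, on each cell $A\in\cP(\cC_n(\bd))$, to the sign of $(\Q_n-\Q)[Y^k\ind A(\X)]$ computed from $\bd$, and equal to $0$ elsewhere. With $f_\bd(\x,y):=y^ks_\bd(\x)$,
\[
T_{n,k}:=\sum_{A\in\cP(\cC_n)}\bigl|(\Q_n-\Q)[Y^k\ind A(\X)]\bigr|=(\Q_n-\Q)[f_{\bD_n}].
\]
Since $\Pi_n$ is a refinement, there is $\cP\in\Pi_n$ such that $s_\bd$ is constant on each set of $\cP$, with value $-1$, $0$ or $1$, and vanishes outside their union. Thus the functions $s_\bd$ have at most $N_n$ distinct restrictions to any $n$ points.

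Write $W_i=(\X_i,Y_i)$ and let $(W_i')_{i\le n}$ be an independent copy of the sample. For $\xi\in\{-1,1\}^n$, let $\bD^\xi$ be the sample whose $i$th point is $W_i$ if $\xi_i=1$ and $W_i'$ otherwise, and put
\[
v^\xi:=\bigl(f_{\bD^\xi}(W_i)-f_{\bD^\xi}(W_i')\bigr)_{i\le n}\in[-2,2]^n .
\]
For $\xi=(1,\dots,1)$, conditioning on $\bD_n$ gives $\E\langle\xi,v^\xi\rangle=n\,\E T_{n,k}$. The same then holds for every $\xi$, because exchanging $W_i$ with $W_i'$ wherever $\xi_i=-1$ preserves the joint law of the two samples. Hence $G:=2^{-n}\sum_\xi\langle\xi,v^\xi\rangle$ has expectation $n\,\E T_{n,k}$.

For fixed samples, $v^\xi$ is determined by the restrictions of $s_{\bD^\xi}$ to two lists of $n$ points, so the set $V$ of all the $v^\xi$ has at most $N_n^2$ elements. Convexity and $\cosh t\le e^{t^2/2}$ give, for every $\lambda>0$,
\[
e^{\lambda G}\le2^{-n}\sum_\xi\sum_{v\in V}e^{\lambda\langle\xi,v\rangle}
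=\sum_{v\in V}\prod_{i=1}^n\cosh(\lambda v_i)\le N_n^2\,e^{2n\lambda^2}.
\]
Taking logarithms and optimizing over $\lambda$ yields $G\le4\sqrt{n\log N_n}$. Summing over the three values of $k$, we obtain
\[
\E T_n\le12\sqrt{\frac{\log N_n}{n}}\longrightarrow0,
\]
and Markov's inequality completes the proof.
\end{proof}

\end{document}
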